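# A Short Proof that Vanishing Distortion Shrinks Convex Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Nobel's theorem that, for an absolutely continuous source, vector quantizers with convex cells and vanishing r'th power distortion have shrinking cells. The only geometric step is to contract part of a cell toward one of its points.

*Key words and phrases.* Vector quantization, high-rate quantization, shrinking cells, convex sets, homothety.

## 1 Introduction

Asymptotic results about vector quantizers often require that the cell containing a typical source vector be small. Conditions of this kind occur in the work of Na and Neuhoff [7] on Bennett's integral, and in the consistency theorems of Lugosi and Nobel [6] for data-driven histograms. Quantizers, however, are usually designed to make distortion small, with no direct control on the size of their cells.

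Nobel [8] connected the two requirements. He showed that if the source has a density and the cells are convex, then vanishing distortion forces the cell diameters to zero in probability. Finer estimates are known for particular nearest-neighbor partitions: Graf, Luschgy and Pagès [5] treat optimal codebooks under further conditions on the source, and Devroye *et al.* [4] treat codebooks sampled from the source. For arbitrary convex cells, the only proof we know of is the one in [8].

That proof has three parts. A geometric lemma, obtained from a result of Alexander [1], says that a small ball holds only a small fraction of the volume of a convex set with large diameter. A truncation argument, which proceeds by contradiction and uses a boundary-layer estimate, shows that large cells remain large when cut down to a bounded rectangle. Finally, the lemma is summed over the truncated cells and absolute continuity is applied.

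In the proof below we keep Nobel's last step, replace the appeal to [1] by a single change of variables, and remove the truncation altogether. Truncation was needed because Lebesgue measure is infinite. We measure cells instead with a probability density proportional to $e^{-\|x\|}$. Our change of variables moves points only a short distance, so it barely affects this density, and the resulting bound can be summed over whole cells, bounded or not.

## 2 Results

We use the notation of [8]. Write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^d$, $B(c,\delta)$ for the open ball with center $c$ and radius $\delta$, and $\mathrm{diam}(U)=\sup_{u,v\in U}\|u-v\|$, which may be infinite.

A *vector quantizer* is a map $Q:\mathbb{R}^d\to\mathbb{R}^d$ with finite range. Its values are called *codewords*, and their preimages are called *cells*. The cell containing $x$ is denoted by $Q[x]$. Given a distribution $P$ on $\mathbb{R}^d$ and $r>0$, the r'th power distortion of $Q$ is

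$$D_r(Q)=\int\|Q(x)-x\|^r\,dP(x).$$

Absolutely continuous distributions are regarded as measures on the Lebesgue measurable sets, which include all convex sets.

**Theorem 1** (Nobel [8]) *Suppose that $P$ has a density with respect to Lebesgue measure on $\mathbb{R}^d$, that every cell of the quantizers $Q_1,Q_2,\ldots$ is convex, and that $D_r(Q_n)\to0$ for some $r>0$. Then for each $\epsilon>0$,*

$$P\{x:\mathrm{diam}(Q_n[x])>\epsilon\}\to0 .$$

**Remark:** As in [8], the diameter is that of the entire cell, including any part outside the support of $P$. The density is arbitrary, and a codeword need not belong to its cell.

**Remark:** The distortion enters only in the last inequality of (4) below. The same proof therefore works under the weaker hypothesis that $Q_n(X)\to X$ in probability when $X\sim P$.

## 3 Proof of Theorem 1

Let $\mu$ be the probability measure on $\mathbb{R}^d$ with density $g(x)=\kappa e^{-\|x\|}$, where $\kappa$ is the normalizing constant. The following estimate takes the place of the geometric lemma in [8].

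**Lemma A** *Let $0<\delta<\epsilon$ and put $K=2+2d/\epsilon$. If $U\subseteq\mathbb{R}^d$ is convex and $\mathrm{diam}(U)>2\epsilon$, then for every $c\in\mathbb{R}^d$,*

$$\mu(U\cap B(c,\delta))\le K\delta\,\mu(U).$$

**Proof:** Since $\mathrm{diam}(U)>2\epsilon$, some $y\in U$ lies at a distance $L>\epsilon$ from $c$. Set

$$W=U\cap B(y,L+\delta),\qquad t=\frac{2\delta}{L+\delta}\in(0,1),\qquad T(x)=(1-t)x+ty .$$

The contraction $T$ maps $U$ into itself by convexity, and it maps $B(y,L+\delta)$ onto $B(y,L-\delta)$. The ball $B(c,\delta)$ lies inside the larger of these two balls and misses the smaller. Hence

$$T(W)\ \text{ and }\ U\cap B(c,\delta)\ \text{ are disjoint subsets of } W. \tag{1}$$

Each $x\in W$ is moved by $T$ through a distance $t\|x-y\|<2\delta$, so $g(T(x))\ge e^{-2\delta}g(x)$. Changing variables,

$$\mu(T(W))=(1-t)^d\int_W g(T(x))\,dx\ \ge\ (1-t)^d e^{-2\delta}\mu(W). \tag{2}$$

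By (1), (2), and the inequality $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[0,1]$,

$$\mu(U\cap B(c,\delta))\ \le\ \bigl(1-(1-t)^de^{-2\delta}\bigr)\mu(W)\ \le\ (td+2\delta)\,\mu(U).$$

The lemma follows because $t<2\delta/\epsilon$. □

**Proof of Theorem 1:** Fix $\epsilon,\eta>0$ and let $K$ be as in Lemma A. As $g$ is positive everywhere, the finite measure $P$ is absolutely continuous with respect to $\mu$. We may therefore choose $\delta\in(0,\epsilon)$ so that, for measurable sets $S$,

$$\mu(S)\le K\delta\quad\text{implies}\quad P(S)\le\eta. \tag{3}$$

Consider

$$S_n=\{x:\ \mathrm{diam}(Q_n[x])>2\epsilon\ \text{ and }\ \|Q_n(x)-x\|<\delta\}.$$

This is the union of the sets $U\cap B(c,\delta)$, where $U$ runs over the cells of $Q_n$ with diameter greater than $2\epsilon$ and $c$ is the codeword of $U$. The cells are disjoint and $\mu(\mathbb{R}^d)=1$, so summing Lemma A gives $\mu(S_n)\le K\delta$ for every $n$. By (3) and Markov's inequality,

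$$\begin{aligned}
P\{x:\mathrm{diam}(Q_n[x])>2\epsilon\}&\le P(S_n)+P\{x:\|Q_n(x)-x\|\ge\delta\}\\
&\le\eta+\delta^{-r}D_r(Q_n).
\end{aligned}\tag{4}$$

The right side tends to $\eta$ as $n\to\infty$. Since $\eta$ and $\epsilon$ were arbitrary, the theorem is proved. □

## Acknowledgments

The theorem is due to Nobel [8], as is the plan of summing a small-ball estimate over the large cells and then using absolute continuity. Comparing volumes by contraction toward a point is classical. It is the Euclidean form of the argument behind the Bishop–Gromov inequality (see [3, Chapter 10]), and the resulting bounds on thin shells are known as annular decay estimates (see [2]). The use of an exponential weight in place of a cutoff is also a familiar device in analysis. What this note contributes is the combination of these devices into a shorter proof, which relies on no result from the references.
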